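\documentclass[oneside,english,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}
\title{How many copies does a random spectral approximation problem need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best approximation of a matrix from a subspace in the spectral norm is a min-max problem. Its value is reached by the corresponding max-min problem after sufficiently many copies of the data have been placed on a block diagonal. We ask how many copies a typical problem needs. For a real Gaussian $n\times n$ matrix and a uniformly distributed subspace of dimension $k$, we find the exact distribution of this number for all $n$ and $k$. Almost surely it is also the multiplicity of the largest singular value of the optimal residual. In particular, for $n\geq3$ ``doubling'' fails with positive probability if and only if $k\geq5$. We then determine the behavior for large $n$ over the whole range of $k$. One copy suffices with probability tending to one if $k\ll n^{1/3}$. For $k$ of order $n^{1/3}$ there is a limit law given by the Airy point process. For $n^{1/3}\ll k\ll n^2$ the number of copies is asymptotic to $(125k^3/(36\pi^2n))^{1/5}$, and for $k$ proportional to $n^2$ it is asymptotic to an explicit multiple of $n$.
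\end{abstract}

\begin{keyword}
matrix approximation problems \sep spectral norm \sep min-max and max-min problems \sep semidefinite programming \sep random matrices
\MSC[2020] 41A50 \sep 49K35 \sep 60B20 \sep 90C22
\end{keyword}
\end{frontmatter}

\section{Introduction}

When a matrix is approximated by the elements of a subspace, it is natural to ask whether the full approximation error can be observed on a single vector. Let $\X=\mathrm{span}\{X_1,\dots,X_k\}\subset\R^{n\times n}$ have dimension $k$, and let $Y\in\R^{n\times n}\setminus\X$. A matrix $X_*\in\X$ that attains
\[
\varphi\equiv\min_{X\in\X}\|Y-X\|_2
\]
is called a \emph{spectral approximation} of $Y$. Writing $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, we define
\begin{equation}\label{eqn:psi}
\psi_m\equiv\max_{\substack{V\in\R^{n\times m}\\|V|=1}}\;\min_{X\in\X}|(Y-X)V|,\qquad m\geq1 .
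\end{equation}
Then $\psi_1$ is the max-min counterpart of the min-max value $\varphi$, and $\psi_m$ is the max-min value for the block diagonal matrices $I_m\otimes(Y-X)$. We have $\psi_1\leq\psi_2\leq\dots\leq\psi_n=\varphi$ (see Lemma~\ref{lem:dual}), and we call
\[
r\equiv\min\{m:\psi_m=\varphi\}
\]
the \emph{number of copies} needed by the problem.

For $Y=I$ and $X_i=A^i$, the numbers $\varphi$ and $\psi_1$ are the values of ideal and worst-case GMRES~\cite{GrTr94}, and they can be different~\cite{FJKM96,Toh97}. Faber, Liesen and Tich\'y~\cite{FLT25} characterize the equality $\psi_1=\varphi$ for general subspaces. They show that it holds if $k=1$, and also if the span $\Sigma_{Y-X_*}$ of the maximal right singular vectors of $Y-X_*$ has dimension one. For $k=2$ they leave open the case $\dim\Sigma_{Y-X_*}=2$. They also consider the ``doubled'' problem, and state that $\psi_2=\varphi$ always holds~\cite[Theorem~21]{FLT25}. That statement needs further assumptions, as Example~\ref{ex:double} shows. A counterexample leaves open, however, whether failure is the exception or the rule. We therefore ask:
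\begin{center}
\emph{How often is doubling enough, and how large is $r$ for a typical problem?}
\end{center}
By the \emph{random problem} we mean the one in which $1\leq k\leq n^2-1$ and all entries of $Y,X_1,\dots,X_k$ are independent standard normal variables. Thus $\X$ is uniformly distributed among the $k$-dimensional subspaces, and $Y$ has an independent, uniformly distributed direction.

The number $r$ is the smallest rank of a solution of a semidefinite program. The bounds of Barvinok~\cite{Bar95} and Pataki~\cite{Pat98} give $r(r+1)/2\leq k+1$ for all data. Ranks in random semidefinite programs were studied experimentally in~\cite{AHO97,NRS10}. The work closest to ours is that of Amelunxen and B\"urgisser~\cite{AmBu15}, who express the rank distribution by integrals of Mehta type when all data matrices are independent Gaussian symmetric matrices. Their formulas do not apply to the structured program that describes spectral approximation, and they leave the asymptotics of their integrals open. For a different program, in which a random linear function is maximized over the $n\times n$ correlation matrices, a rank of order $n^{2/5}$ was predicted in the physics literature~\cite{AsMo04,Has00}. Its asymptotic rank for orthogonally invariant objectives is determined in the recent preprint~\cite{Opt26}; see also~\cite{BhNa26}. We are not aware of earlier results on the distribution of $r$, or on the probability that $\psi_1=\varphi$.

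In Section~\ref{sec:cert} we describe $r$ in terms of dual solutions, and show that $r=\dim\Sigma_{Y-X_*}$ for almost all data. Section~\ref{sec:law} contains the main result, Theorem~\ref{thm:law}. It states that
\[
\PP(\psi_m=\varphi)=\PP(K_m>k),
\]
where $K_m-m$ counts the successes in independent trials whose success probabilities are ratios of sums and differences of the singular values of a single Gaussian matrix. The variable $K_m$ does not depend on $k$. We apply the formula to doubling and to the open case $k=2$. In Section~\ref{sec:large} we let $n\to\infty$. We show that every fixed number of copies ceases to suffice when $k$ is of order $n^{1/3}$, we find the limit law at this transition, and we obtain the asymptotic value of $r$ for all larger $k$.

\section{Certificates and the number of copies}\label{sec:cert}

We identify $\R^{n\times n}$ with $\R^d$, where $d\equiv n^2$, using the inner product $\langle F,A\rangle\equiv\mathrm{trace}(F^TA)$. The norm dual to $\|\cdot\|_2$ is the nuclear norm $\|\cdot\|_*$.

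\begin{defn}
A \emph{certificate} is a matrix $F\perp\X$ with $\|F\|_*=1$ and $\langle F,Y\rangle=\varphi$.
\end{defn}

Every $F\perp\X$ satisfies $\langle F,Y\rangle\leq\varphi\|F\|_*$. Certificates exist by the Hahn--Banach theorem; cf.~\cite[Theorem~6]{FLT25}. They are therefore the maximizers of $\langle F,Y\rangle$ subject to $F\perp\X$ and $\|F\|_*\leq1$, and they form a convex set. The following duality is familiar from the theory of hyperreflexive operator spaces; see, e.g.,~\cite{MuPt05}.

\begin{lem}\label{lem:dual}
We have
\[
\psi_m=\max\{\langle F,Y\rangle: F\perp\X,\ \|F\|_*\leq1,\ \mathrm{rank}(F)\leq m\}.
\]
Hence $r$ is the smallest rank of a certificate.
\end{lem}

\begin{proof}
The distance from $YV$ to the subspace $\X V$ is the maximum of $\langle U,YV\rangle=\langle UV^T,Y\rangle$ over all $U\in\R^{n\times m}$ with $|U|\leq1$ and $UV^T\perp\X$. By the singular value decomposition, the products $UV^T$ with $|U|\leq1$ and $|V|=1$ are precisely the matrices of rank at most $m$ and nuclear norm at most one.
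\end{proof}

\begin{example}\label{ex:double}
Let $Y=I\in\R^{3\times3}$, and let $\X$ consist of the symmetric matrices with trace zero, so that $k=5$. Every $Y-X$ has trace $3$, which gives $\varphi=1$. For $V\in\R^{3\times2}$ choose a unit vector $z$ with $z^TV=0$. Then $X=I-3zz^T$ lies in $\X$, and $(Y-X)V=0$. Thus $\psi_2=0$. The proof of~\cite[Theorem~21]{FLT25} writes a point in the convex hull of a set as a convex combination of two points of the set, whereas here three are required.
\end{example}

It will be convenient to store a residual and its certificate in one matrix. Let $G=U\diag(\sigma_i)V^T$ be a singular value decomposition with $\sigma_1\geq\dots\geq\sigma_n$, and suppose that $\|G\|_*>1$. There is a unique $\mu>0$ with $\sum_i(\sigma_i-\mu)_+=1$, and we set
\begin{gather*}
y_i\equiv(\sigma_i-\mu)_+,\qquad w_i\equiv\min\{\sigma_i,\mu\},\\
F(G)\equiv U\diag(y_i)V^T,\qquad W(G)\equiv U\diag(w_i)V^T .
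\end{gather*}
This is Moreau's decomposition of $G$ for the spectral norm. The map $G\mapsto(W(G),F(G))$ is a bijection onto the set of pairs $(W,F)$ with
\begin{equation}\label{eqn:pair}
\|F\|_*=1,\qquad\langle F,W\rangle=\|W\|_2>0,
\end{equation}
and its inverse is $(W,F)\mapsto W+F$. Indeed, \eqref{eqn:pair} forces the singular vector pairs for the nonzero singular values of $F$ to be maximal singular vector pairs of $W$, and these extend to a singular value decomposition of $W$. Note that $\mu=\|W(G)\|_2$.

For $1\leq m\leq n$, let $\G_m$ be the open set of those $G$ for which $\sigma_1,\dots,\sigma_n,\mu$ are distinct and positive, and exactly $m$ singular values exceed $\mu$. The maps $F$ and $W$ are smooth on $\G_m$. The matrices with $\|G\|_*>1$ that lie in no $\G_m$ form a semialgebraic set of dimension less than $d$.

Let $\bX$ be the $d\times k$ matrix with columns $X_1,\dots,X_k$. For $x\in\R^k$ we put $s\equiv(1+|x|^2)^{1/2}$ and
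\begin{equation}\label{eqn:Phi}
\Phi(G,x)\equiv\bigl(Y-\bX x-sW(G),\ \bX^TF(G)\bigr)\in\R^d\times\R^k .
\end{equation}
By \eqref{eqn:pair}, the zeros of $\Phi$ correspond bijectively to the pairs of a spectral approximation $\bX x$ and a certificate $F$. The next lemma is the analogue for our problem of generic strict complementarity in semidefinite programming~\cite{AHO97}.

\begin{lem}\label{lem:generic}
For almost all $(Y,\bX)$, the map $\Phi$ has exactly one zero $(G,x)$, and $G\in\G_r$. In particular, the spectral approximation $X_*$ and the certificate $F$ are unique, and
\[
r=\mathrm{rank}(F)=\dim\Sigma_{Y-X_*}.
\]
\end{lem}

\begin{proof}
The set of all $(G,x,Y,\bX)$ with $\Phi(G,x)=0$ is semialgebraic. Its fiber over a point $(G,x)$ is an affine space of dimension $k(d-1)$. Hence its dimension is $d+k+k(d-1)=d(k+1)$, which is the dimension of the space of data $(Y,\bX)$. Consequently $\Phi$ has finitely many zeros for almost all data. The spectral approximations and the certificates form nonempty convex sets, so there is then exactly one zero.

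The part of the same set where $G$ lies in no $\G_m$ has smaller dimension, and so it projects to a null set of data. Finally, for $G\in\G_m$ both the rank of $F(G)$ and the multiplicity of the largest singular value of $W(G)$ equal $m$, and Lemma~\ref{lem:dual} gives $m=r$.
\end{proof}

We also need the derivative of $F$. Formulas of this kind are well known for functions of singular values; see, e.g.,~\cite{CST13}.

\begin{lem}\label{lem:deriv}
For $G\in\G_m$, the derivative $Q\equiv F'(G)$ is a symmetric linear map on $\R^{n\times n}$. For $i<j$ it has the eigenvectors $U(e_ie_j^T\mp e_je_i^T)V^T$ with the eigenvalues
\begin{equation}\label{eqn:q}
q_{ij}^{\pm}\equiv\frac{y_i\pm y_j}{\sigma_i\pm\sigma_j}\in[0,1].
\end{equation}
On the matrices $UDV^T$ with diagonal $D$, it is the orthogonal projection onto
\[
\mathcal{T}\equiv\{U\diag(t_1,\dots,t_m,0,\dots,0)V^T: t_1+\dots+t_m=0\}.
\]
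In particular, $QW(G)=0$.
\end{lem}

\begin{proof}
The map $F$ commutes with left and right multiplication by orthogonal matrices, so we may assume that $U=V=I$. For $S=e_ie_j^T-e_je_i^T$, differentiating $F(e^{tS}Ge^{\pm tS})=e^{tS}F(G)e^{\pm tS}$ at $t=0$ gives $Q(SG\pm GS)=SF(G)\pm F(G)S$. This yields \eqref{eqn:q}. A small diagonal perturbation $\diag(\delta_i)$ of $G$ changes $\mu$ by $\bar\delta=(\delta_1+\dots+\delta_m)/m$. It therefore changes $y_i$ by $\delta_i-\bar\delta$ for $i\leq m$, and leaves $y_i=0$ for $i>m$. Since $w_1=\dots=w_m$, we have $W(G)\perp\mathcal T$.
\end{proof}

\section{The distribution of the number of copies}\label{sec:law}

From now on we consider the random problem. In probabilistic statements, $\sigma=(\sigma_1,\dots,\sigma_n)$ denotes the ordered singular values of an auxiliary $n\times n$ matrix with independent standard normal entries, and $\sigma_{n+1}\equiv0$. Their density on $\sigma_1>\dots>\sigma_n>0$ is $\Delta(\sigma)g(\sigma)$, where
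\[
\Delta(\sigma)\equiv\prod_{i<j}(\sigma_i-\sigma_j)(\sigma_i+\sigma_j),\qquad g(\sigma)\equiv c_ne^{-|\sigma|^2/2},
\]
and $c_n$ is a normalizing constant; see, e.g.,~\cite[Chapter~3]{For10}. We now allow the level $\mu$ to be arbitrary.

\begin{defn}\label{def:K}
Given $\sigma$ and $\mu\geq0$, put $y_i=(\sigma_i-\mu)_+$. Let $N(\mu)$ be the number of successes in $n(n-1)$ independent trials with the success probabilities $q_{ij}^\pm$, $i<j$, of \eqref{eqn:q}. We define
\[
K_m\equiv m+N(\sigma_{m+1}),\qquad 0\leq m\leq n .
\]
\end{defn}

Note that $K_0=0$ and $K_n=n^2$. Fix $m\geq1$. On the set where $\sigma_{m+1}<\mu<\sigma_m$ we use the coordinates $y=(y_1,\dots,y_m)$, $\mu$, and $z=(\sigma_{m+1},\dots,\sigma_n)$, so that $\sigma=(\mu+y,z)$. The change from $(\sigma,\mu)$ to these coordinates has Jacobian one, and they range over
\[
\mathcal D_m\equiv\{y_1>\dots>y_m>0,\ \ \mu>\sigma_{m+1}>\dots>\sigma_n>0\}.
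\]
(For $m=n$ the second condition is $\mu>0$.) Let $p_j(y,\mu,z)$ be the part of the polynomial $\Delta(\mu+y,z)$ that is homogeneous of degree $j-m+1$ in $y$, with $p_j=0$ for $j<m-1$. A similar splitting of a Vandermonde determinant is used in~\cite{AmBu15}. Expanding every factor of $\Delta$ as $\sigma_i\pm\sigma_l=(y_i\pm y_l)+(w_i\pm w_l)$ shows that
\begin{equation}\label{eqn:pj}
p_j(y,\mu,z)=\Delta(\sigma)\,\PP\bigl(m-1+N(\mu)=j\mid\sigma\bigr),\qquad\sigma_{m+1}\leq\mu\leq\sigma_m .
\end{equation}

\begin{lem}\label{lem:rice}
For $1\leq m\leq n$,
\begin{equation}\label{eqn:rice}
\PP(r=m)=\int_{\mathcal D_m}(\sigma_1+\dots+\sigma_m)\,p_k(y,\mu,z)\,g(\sigma)\,dy\,d\mu\,dz .
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:generic}, $\PP(r=m)$ is the expected number of zeros of $\Phi$ in $\G_m\times\R^k$. The Kac--Rice formula~\cite[Theorem~6.2]{AzWs09} gives
\begin{equation}\label{eqn:KR}
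\PP(r=m)=\int_{\G_m}f(G)\,dG,\qquad
f(G)\equiv\int_{\R^k}f_\Phi(0)\,\E\bigl(|\det\Phi'|\bigm|\Phi=0\bigr)\,dx,
\end{equation}
where $\Phi$ and $\Phi'$ are evaluated at $(G,x)$, and $f_\Phi$ is the density of $\Phi(G,x)$. The formula requires a Gaussian field with $C^1$ paths that has a nondegenerate distribution at every point, and almost surely no zero with a singular derivative. These conditions hold here. The field is smooth, and $\Phi(G,x)$ is a surjective affine function of $(Y,\bX)$ because $F(G)\neq0$. The last condition then follows from the parametric transversality theorem.

We fix $(G,x)$, write $W=W(G)$ and $F=F(G)$, and set
\[
\nu\equiv\frac{F}{|F|},\qquad a\equiv\frac{\mu}{|F|},\qquad\eta\equiv\frac{1}{m|F|^2},\qquad C\equiv I_k-\frac{xx^T}{s^2}.
\]
Then $\det C=s^{-2}$ and $C^{-1/2}x=sx$.

\smallskip
\emph{Step 1: The conditional distribution.} Computing covariances shows that
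\[
\Xi\equiv(Y-\bX x)/s\qquad\mbox{and}\qquad\bZ\equiv(\bX+\Xi x^T/s)\,C^{-1/2}
\]
together have independent standard normal entries. In these variables
\[
\Phi=\bigl(s(\Xi-W),\ C^{1/2}\bZ^TF-x\langle\Xi,F\rangle/s\bigr).
\]
Since $\langle W,F\rangle=\mu$, the condition $\Phi=0$ means that $\Xi=W$ and $\bZ^T\nu=ax$. If $\gamma$ denotes the standard normal density on $\R^d$, then
\begin{equation}\label{eqn:dens}
f_\Phi(0)=s^{1-d}\,\gamma(W)\,(2\pi)^{-k/2}|F|^{-k}e^{-a^2|x|^2/2}.
\end{equation}
Given $\Phi=0$, the matrix $\bZ$ is distributed as $a\nu x^T+(I-\nu\nu^T)\bZ_0$, where $\bZ_0$ has independent standard normal entries.

\smallskip
\emph{Step 2: The determinant.} Using $W^TQ=0$, we find that at a zero
\[
\Phi'=\begin{bmatrix}-s(I-Q)&-\bX-Wx^T/s\\ \bX^TQ&0\end{bmatrix}
=\begin{bmatrix}-s(I-Q)&-\bZ C^{1/2}\\ C^{1/2}\bZ^TQ&0\end{bmatrix}.
\]
Choose an orthonormal eigenbasis of $Q$, with eigenvalues $q_1,\dots,q_d$. Let $\bZ_S$ consist of the rows of $\bZ$, in this basis, with indices in $S$. Then
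\begin{equation}\label{eqn:CB}
|\det\Phi'|=s^{d-k-2}\sum_{\#S=k}\ \prod_{i\in S}q_i\prod_{i\notin S}(1-q_i)\,(\det\bZ_S)^2 .
\end{equation}
For the block matrix on the right with arbitrary $q_i\in[0,1)$, this identity follows from the Schur complement and the Cauchy--Binet formula. It extends to $q_i\in[0,1]$ by continuity. By Lemma~\ref{lem:deriv} and \eqref{eqn:pj}, the weights $\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i)$ add up to $p_k/\Delta$.

The unit vector $b\equiv m^{-1/2}U\diag(I_m,0)V^T$ satisfies $Qb=0$ and $\langle\nu,b\rangle=\sqrt\eta$. If $m\geq2$, then $\nu=\sqrt\eta\,b+\sqrt{1-\eta}\,b'$ with a unit vector $b'\in\mathcal T$, and $Qb'=b'$. We include $b$ and $b'$ in the eigenbasis. A set $S$ of nonzero weight contains the index of $b'$, but not that of $b$. Given $\Phi=0$, the rows of $\bZ_S$ are therefore independent. The row for $b'$ has mean $a\sqrt{1-\eta}\,x^T$ and covariance $\eta I_k$, and the other $k-1$ rows are standard normal. Given the row for $b'$, the expectation of $(\det\bZ_S)^2$ is $(k-1)!$ times the squared length of that row. Hence
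\begin{equation}\label{eqn:Edet}
\E\bigl((\det\bZ_S)^2\bigm|\Phi=0\bigr)=(k-1)!\,\bigl(k\eta+(1-\eta)a^2|x|^2\bigr).
\end{equation}
This also holds for $m=1$, when $\eta=1$, $\nu=b$, and all rows of $\bZ_S$ are standard normal.

\smallskip
\emph{Step 3: The integral over $x$.} Combining \eqref{eqn:dens}--\eqref{eqn:Edet} gives
\[
f(G)=\frac{p_k}{\Delta}\,\frac{\gamma(W)}{|F|^k}\cdot\frac{(k-1)!}{(2\pi)^{k/2}}\int_{\R^k}\bigl(k\eta+(1-\eta)a^2|x|^2\bigr)\frac{e^{-a^2|x|^2/2}}{s^{k+1}}\,dx .
\]
The function $\Gamma(\frac{k+1}2)\pi^{-(k+1)/2}s^{-k-1}$ is the Cauchy density on $\R^k$, whose characteristic function is $\zeta\mapsto e^{-|\zeta|}$. For a standard normal vector $\zeta\in\R^k$ we have $e^{-a^2|x|^2/2}=\E e^{ia\zeta^Tx}$. The integral of $e^{-a^2|x|^2/2}$ against the Cauchy density is thus $\E e^{-a|\zeta|}$. In view of $\Gamma(\frac k2)\Gamma(\frac{k+1}2)=2^{1-k}\sqrt\pi\,(k-1)!$, this reads
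\[
\frac{(k-1)!}{(2\pi)^{k/2}}\int_{\R^k}\frac{e^{-a^2|x|^2/2}}{s^{k+1}}\,dx=\int_0^\infty\tau^{k-1}e^{-a\tau-\tau^2/2}\,d\tau .
\]
Applying $-a\,\partial/\partial a$ inserts the factor $a^2|x|^2$ on the left and the factor $a\tau$ on the right. Moreover, $\int_0^\infty(k-a\tau-\tau^2)\tau^{k-1}e^{-a\tau-\tau^2/2}d\tau=0$. The resulting factor $k\eta+(1-\eta)a\tau$ may therefore be replaced by $a\tau+\eta\tau^2$. We substitute $\tau=t|F|$ and use $\gamma(W)e^{-a\tau-\tau^2/2}=\gamma(W+tF)$ to obtain
\[
f(G)=\frac{p_k}{\Delta}\int_0^\infty t^k\Bigl(\mu+\frac tm\Bigr)\gamma(W+tF)\,dt .
\]

\smallskip
\emph{Step 4: The integral over $G$.} The matrix $W+tF$ has the singular values $(\mu+ty,z)$. When we pass from $G$ to its singular values in \eqref{eqn:KR}, the Jacobian cancels $\Delta$ and turns $\gamma(W+tF)$ into $g(\mu+ty,z)$. On $\G_m$ we have $y_1+\dots+y_m=1$, and $d\sigma=m\,dy_1\cdots dy_{m-1}\,d\mu\,dz$. Since $t^kp_k(y,\mu,z)=t^{m-1}p_k(ty,\mu,z)$, we get
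\[
\PP(r=m)=\int(m\mu+t)\,p_k(ty,\mu,z)\,g(\mu+ty,z)\;t^{m-1}dt\,dy_1\cdots dy_{m-1}\,d\mu\,dz .
\]
Here $t^{m-1}dt\,dy_1\cdots dy_{m-1}$ is the volume element of the vector $ty\in\R^m$, whose entries add up to $t$. Renaming this vector $y$ gives \eqref{eqn:rice}.
\end{proof}

The factor $\sigma_1+\dots+\sigma_m$ in \eqref{eqn:rice} is, up to sign, a logarithmic derivative of $g$. This makes the sum over $m$ telescope, and leads to our main result.

\begin{thm}\label{thm:law}
For the random problem with $1\leq k\leq n^2-1$, and for $1\leq m\leq n$,
\[
\PP(\psi_m=\varphi)=\PP(\dim\Sigma_{Y-X_*}\leq m)=\PP(K_m>k).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:generic}, the first two probabilities equal $\PP(r\leq m)$. Let $\partial\equiv\partial/\partial y_1+\dots+\partial/\partial y_m$, so that $\partial g=-(\sigma_1+\dots+\sigma_m)g$. The domain $\mathcal D_m$ is a union of half-lines in the direction of $\partial$, which start on the face $y_m=0$, that is, $\mu=\sigma_m$. Integrating \eqref{eqn:rice} by parts along these half-lines, and using \eqref{eqn:pj} for the boundary term, we obtain
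\begin{equation}\label{eqn:parts}
\PP(r=m)=\int_{\mathcal D_m}(\partial p_k)\,g\,dy\,d\mu\,dz+\PP\bigl(m-1+N(\sigma_m)=k\bigr).
\end{equation}
The polynomial $\Delta(\mu+y,z)$ satisfies $\partial\Delta=\partial_\mu\Delta$. Comparing degrees in $y$ gives $\partial p_{j+1}=\partial_\mu p_j$ for all $j$, and hence
\[
\partial p_k=(\partial-\partial_\mu)\sum_{j\geq k}p_j .
\]
Now $\partial_\mu-\partial$ is the derivative with respect to $\mu$ at fixed $\sigma$. We may therefore evaluate the integral in \eqref{eqn:parts} by integrating first over $\sigma_{m+1}<\mu<\sigma_m$ at fixed $\sigma$. By \eqref{eqn:pj}, the result is
\[
\PP\bigl(m-1+N(\sigma_{m+1})\geq k\bigr)-\PP\bigl(m-1+N(\sigma_m)\geq k\bigr).
\]
Thus \eqref{eqn:parts} becomes $\PP(r=m)=\PP(K_m>k)-\PP(K_{m-1}>k)$. Since $K_0=0$, summing over $m$ completes the proof.
\end{proof}

\begin{cor}\label{cor:range}
Let $1\leq m\leq n-1$. Then $\PP(\psi_m=\varphi)$ is nonincreasing in $k$. It equals one if and only if $k<m(m+3)/2$, and it equals zero if and only if $k\geq m(2n-m)$. In particular, for $n\geq3$ doubling fails with positive probability if and only if $k\geq5$, and it fails almost surely if and only if $k\geq4n-4$.
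\end{cor}

\begin{proof}
For $\mu=\sigma_{m+1}$, the $m(m+1)/2$ numbers $q_{ij}^-$ with $j\leq m+1$ equal one, and the $(n-m)(n-m-1)$ numbers $q_{ij}^\pm$ with $i>m$ equal zero. All others lie strictly between zero and one. Hence the values that $K_m$ takes with positive probability are the integers from $m(m+3)/2$ to $m(2n-m)$.
\end{proof}

The two ends of this range agree with the bound of Barvinok and Pataki, and with the dimension of the set of matrices of rank $m$.

\begin{example}
Let $k=2$. By Corollary~\ref{cor:range} and Lemma~\ref{lem:generic}, almost surely $\dim\Sigma_{Y-X_*}\leq2$, and in the case $\dim\Sigma_{Y-X_*}=2$ left open in~\cite{FLT25} we almost surely have $\psi_1<\varphi$. This case has the probability
\[
\PP(K_1=2)=\E\Biggl(\frac{2\sigma_2}{\sigma_1+\sigma_2}\prod_{j=3}^n\frac{\sigma_2^2-\sigma_j^2}{\sigma_1^2-\sigma_j^2}\Biggr)>0 .
\]
For a $2\times2$ matrix $[g_{ij}]$, the numbers $\sigma_1\pm\sigma_2$ are the larger and the smaller of the lengths of $(g_{11}+g_{22},g_{12}-g_{21})$ and $(g_{11}-g_{22},g_{12}+g_{21})$. In our case these are independent isotropic normal vectors of equal variance, so $(\sigma_1-\sigma_2)/(\sigma_1+\sigma_2)$ has the density $4u/(1+u^2)^2$ on $(0,1)$. For $n=k=2$ we conclude that
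\[
\PP(\psi_1=\varphi)=\int_0^1\frac{4u^2}{(1+u^2)^2}\,du=\frac\pi2-1\approx0.571 .
\]
\end{example}

\section{Small vs.\ large subspaces}\label{sec:large}

The variable $K_m$ involves all singular values and their reciprocal gaps. We first show that it is close to the much simpler quantity
\[
T_m\equiv\sum_{i=1}^m\sigma_i(\sigma_i-\sigma_{m+1}).
\]
This is analogous to the comparison of conic intrinsic volumes with the squared length of a projected normal vector in~\cite{McTr14}.

\begin{lem}\label{lem:T}
For $1\leq m\leq n$ we have $\E(T_m\mid K_m)=K_m$ and $\mathrm{Var}(T_m\mid K_m)\leq2K_m$. Consequently, for $0<u\leq k$,
\begin{equation}\label{eqn:sandwich}
\PP(T_m>k+u)-\frac{2k}{u^2}\ \leq\ \PP(r\leq m)\ \leq\ \PP(T_m>k-u)+\frac{2k}{u^2}.
\end{equation}
\end{lem}

\begin{proof}
We use the coordinates $y_i=\sigma_i-\sigma_{m+1}$, $i\leq m$, and $z$. By \eqref{eqn:pj}, their density on the event $K_m=j$ is $p_{j-1}(y,\sigma_{m+1},z)g(\sigma)$, where the first factor is homogeneous of degree $j-m$ in $y$. Moreover, $y\cdot\nabla_yg=-T_mg$. Let $H$ be a polynomial in $(y,z)$. In the integral that represents $\E(1_{\{K_m=j\}}H)$ we substitute $\lambda y$ for $y$, which preserves the domain, and differentiate at $\lambda=1$. This gives
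\[
\E\bigl((j-T_m)H+y\cdot\nabla_yH\bigm|K_m=j\bigr)=0 .
\]
The choice $H=1$ yields the conditional mean. Since $y\cdot\nabla_yT_m=T_m+|y|^2\leq2T_m$, the choice $H=T_m-j$ yields the bound on the variance.

By Chebyshev's inequality, $\PP(T_m>k+u\mid K_m=j)\leq2k/u^2$ for $j\leq k$. For $j>k$ we have $j-k+u\geq uj/k$, and so
\[
\PP(T_m\leq k-u\mid K_m=j)\leq\frac{2j}{(j-k+u)^2}\leq\frac{2k}{u^2}.
\]
Now \eqref{eqn:sandwich} follows from Theorem~\ref{thm:law}.
\end{proof}

We use four known facts from random matrix theory. In the last two, $\lambda_1>\dots>\lambda_n$ are the squared singular values of an $n\times n$ matrix with independent standard complex normal entries.
\begin{itemize}
\item[(F1)] The empirical distribution of the $\sigma_i/\sqrt n$ converges weakly, in probability, to the density $\pi^{-1}\sqrt{4-u^2}$ on $[0,2]$; see~\cite[Chapter~3]{BaSi10}.
\item[(F2)] For fixed $m$, the vector $\bigl(2^{-4/3}n^{-1/3}(\sigma_i^2-4n)\bigr)_{i\leq m}$ converges in distribution to $(a_1,\dots,a_m)$, where $a_1>a_2>\cdots$ are the points of the Airy point process with $\beta=1$~\cite[Theorem~1.4]{RRV11}. This process has correlation functions~\cite[Chapter~7]{For10}, so $(a_1,\dots,a_m)$ has a density.
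\item[(F3)] The moments $M_p\equiv\E\sum_i\lambda_i^p$ satisfy $M_0=n$, $M_1=n^2$, and
\[
(p+2)M_{p+1}=2n(2p+1)M_p+(p-1)p^2M_{p-1}
\]
for integers $p\geq1$~\cite[Section~8]{HaTh03}. The $\lambda_i$ form a determinantal point process with a symmetric kernel~\cite[Chapter~5]{For10}. Hence the variance of their number in an interval is at most its mean.
\item[(F4)] Merge the squared singular values of two independent square matrices of orders $n$ and $n+1$ with independent real standard normal entries. The second, fourth, \dots, $2n$th largest of these numbers are jointly distributed as $\lambda_1,\dots,\lambda_n$~\cite[Theorem~4.3]{FoRa01}.
\end{itemize}

We define a continuous, strictly increasing bijection $h$ of $[0,1]$ by
\begin{equation}\label{eqn:h}
h\Bigl(\frac{\omega-\sin\omega}{\pi}\Bigr)\equiv\frac{6\omega-8\sin\omega+\sin2\omega}{6\pi},\qquad0\leq\omega\leq\pi .
\end{equation}
The substitution $\ell=2\cos(\omega/2)$ shows that, equivalently,
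\begin{equation}\label{eqn:hint}
h(\rho)=\frac1\pi\int_\ell^2u(u-\ell)\sqrt{4-u^2}\,du,\quad\mbox{where}\quad\rho=\frac1\pi\int_\ell^2\sqrt{4-u^2}\,du .
\end{equation}
As $\omega\to0$, the argument of $h$ in \eqref{eqn:h} is asymptotic to $\omega^3/(6\pi)$, and its value to $\omega^5/(30\pi)$. Therefore
\begin{equation}\label{eqn:h0}
h(\rho)\sim\frac45\Bigl(\frac{3\pi}4\Bigr)^{2/3}\rho^{5/3}\qquad\mbox{as }\rho\to0 .
\end{equation}
The next lemma expresses the familiar square root behavior at the edge of the spectrum. We give a proof because $m$ may grow arbitrarily slowly.

\begin{lem}\label{lem:LLN}
If $m=m(n)<n$ and $m\to\infty$, then $T_m/(n^2h(m/n))\to1$ in probability.
\end{lem}

\begin{proof}
Passing to subsequences, we may assume that $m/n$ converges. If the limit is positive, the assertion follows from (F1) and \eqref{eqn:hint}, since $\sigma_1/\sqrt n\to2$ in probability by (F2).

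Suppose that $m/n\to0$, and put $\epsilon\equiv(3\pi m/(4n))^{2/3}$. Then $\epsilon\to0$ and $n^2\epsilon^3\to\infty$. For fixed $x>0$, let $L$, $L'$ and $L''$ count the squared singular values above $4ne^{-\epsilon x}$ of the real matrix of order $n$, the real matrix of order $n+1$, and the complex matrix, respectively.

Let $C_p$ be the Catalan numbers, and let $\beta_p\equiv M_p/(n^{p+1}C_p)$. By (F3) we have $\beta_0=\beta_1=1$ and $\beta_p\leq\beta_{p+1}\leq(1+p^2/n^2)\beta_p$. Hence
\[
M_p/(4n)^p\sim\pi^{-1/2}np^{-3/2}\qquad\mbox{if $p\to\infty$ and $p^3/n^2\to0$}.
\]
Since $\log M_p$ is convex in $p$, this remains true for real $p$. Taking $p=\theta/\epsilon$ gives, for every $\theta>0$,
\[
\frac1m\,\E\sum_i\Bigl(\frac{\lambda_i}{4n}\Bigr)^{\theta/\epsilon}\ \to\ \frac{3\sqrt\pi}{4}\,\theta^{-3/2}=\int_0^\infty e^{-\theta t}\,d(t^{3/2}).
\]
The left side is the two-sided Laplace transform of $1/m$ times the mean counting measure of the points $-\epsilon^{-1}\log(\lambda_i/(4n))$. Applying the continuity theorem for moment generating functions to this measure, weighted by $e^{-t}$, we obtain $\E L''/m\to x^{3/2}$.

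By (F4) we can arrange that $L$ and $L'$ are independent and $L''=\lfloor(L+L')/2\rfloor$. Deleting a row and a column of the larger matrix shows, by interlacing, that $|\E L-\E L'|\leq2$. Thus $\E L=\E L''+O(1)$, and by (F3)
\[
\mathrm{Var}(L)\leq\mathrm{Var}(L+L')\leq8\,\mathrm{Var}(L'')+1=O(m).
\]
It follows that $L/m\to x^{3/2}$ in probability.

Write $\sigma_i^2=4ne^{-\epsilon\xi_i}$, so that $L$ counts the $\xi_i$ below $x$. The remaining limits hold in probability. We have $\xi_{m+1}\to1$, and the empirical distribution of $\xi_1,\dots,\xi_m$ tends to $d(t^{3/2})$ on $[0,1]$, which has mean $3/5$. Moreover, $\xi_1\to0$ by (F2). Hence
\[
T_m=(1+o(1))\,2n\epsilon\sum_{i=1}^m(\xi_{m+1}-\xi_i)=(1+o(1))\,\frac45\,n\epsilon m,
\]
and the assertion follows from \eqref{eqn:h0}.
\end{proof}

We can now describe $r$ for all growth rates of $k$.

\begin{thm}\label{thm:limit}
Consider the random problem with $k=k(n)$, and let $n\to\infty$.
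\begin{itemize}
\item[$(1)$] If $k/(2n)^{1/3}\to c\in[0,\infty)$, then for every fixed $m\geq1$
\[
\PP(\psi_m=\varphi)\ \to\ \PP\bigl(a_1+\dots+a_m-m\,a_{m+1}>c\bigr).
\]
In particular, $\PP(\psi_1=\varphi)\to1$ if $k/n^{1/3}\to0$.
\item[$(2)$] If $k/n^{1/3}\to\infty$, then
\[
\frac{r}{n\,h^{-1}(k/n^2)}\to1\quad\mbox{in probability}.
\]
If also $k/n^2\to0$, then the denominator is asymptotic to
\[
\Bigl(\frac{125}{36\pi^2}\Bigr)^{1/5}k^{3/5}\,n^{-1/5}.
\]
\end{itemize}
\end{thm}

\begin{proof}
(1) We have $\sigma_i(\sigma_i-\sigma_{m+1})=(\sigma_i^2-\sigma_{m+1}^2)\,\sigma_i/(\sigma_i+\sigma_{m+1})$, where the last quotient tends to $1/2$ in probability. By (F2), $T_m/(2n)^{1/3}$ converges in distribution to $\sum_{i\leq m}(a_i-a_{m+1})$, which is positive and has no atoms. For $c>0$ the assertion follows from \eqref{eqn:sandwich} with $u=k^{3/4}$. The case $c=0$ follows by letting $c$ decrease to zero, using the monotonicity in Corollary~\ref{cor:range}.

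(2) Put $m_0\equiv nh^{-1}(k/n^2)$. By \eqref{eqn:h0} we have $m_0\to\infty$, and $m_0$ has the stated asymptotic form if $k/n^2\to0$. Fix $0<\delta<1$, and let $m_\pm\equiv\lfloor(1\pm\delta)m_0\rfloor$. The function $h$ is continuous and strictly increasing, and it satisfies \eqref{eqn:h0}. Hence there is a $\delta'>0$ such that for large $n$
\[
n^2h(m_-/n)\leq(1-\delta')k,\qquad\mbox{and}\qquad n^2h(m_+/n)\geq(1+\delta')k\ \mbox{ if }m_+<n .
\]
Lemma~\ref{lem:LLN} and \eqref{eqn:sandwich} with $u=k^{3/4}$ now give $\PP(r\leq m_-)\to0$ and $\PP(r\leq m_+)\to1$. (If $m_+\geq n$, then $r\leq m_+$ holds trivially.)
\end{proof}

We add three comments on this theorem.

(1) For $k\sim c\,(2n)^{1/3}$, the probability that no copying is needed tends to $\PP(a_1-a_2>c)$, and the probability that doubling is enough tends to $\PP(a_1+a_2-2a_3>c)$. If $k/n^{1/3}\to\infty$, both tend to zero. Doubling therefore becomes unlikely to succeed long before it becomes almost surely insufficient at $k=4n-4$.

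(2) For $k=n$ a typical problem needs about $0.81\,n^{2/5}$ copies, and for $k\sim n^2/2$ it needs about $0.61\,n$. Whenever $k\to\infty$ and $k/n^2\to0$, the typical value of $r$ is of smaller order than the general bound, which is about $\sqrt{2k}$.

(3) The transition at $n^{1/3}$ concerns exact equality. If $k<n$ and $v$ is a maximal right singular vector of $Y$, then $\X v$ is a uniformly distributed $k$-dimensional subspace of $\R^n$ that is independent of $Y$. Since $\varphi\leq|Yv|$, we obtain $\E(\psi_1^2/\varphi^2)\geq1-k/n$. For $n^{1/3}\ll k\ll n$, one copy thus gives a ratio close to one, although no fixed number of copies gives equality.

\section{Conclusions}

We determined how many diagonal copies of a random real spectral approximation problem are needed before its max-min and min-max values agree. The distribution of this number, which is also the multiplicity of the largest singular value of the optimal residual, is given exactly by Theorem~\ref{thm:law}. For large matrices, one or two copies typically suffice only as long as the dimension of the subspace is at most of order $n^{1/3}$, and Theorem~\ref{thm:limit} gives the number needed beyond that point.

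The proof relies on the invariance of the distribution of $\X$ under all rotations of $\R^{n\times n}$. It does not cover complex subspaces of $\mathbb{C}^{n\times n}$, or the subspaces $\mathrm{span}\{A,\dots,A^k\}$ of GMRES with a random matrix $A$. We leave these cases open.

\end{document}
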